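# How Much Stock Does It Take to Certify an (S, s) Policy from Sales Data?

Claude

*Autonomous unpublished manuscript*

We study the finite-horizon inventory problem with setup costs when sales are recorded but demands are not. Ban (2020) estimates the optimal $(S_t,s_t)$ policy under the condition that past stock was at least $S_t$, a condition that involves the unknown answer. We ask how much stock is needed for the sales data alone to prove that a policy is optimal. We assume independent demands, zero lead time, nonincreasing setup costs, and no incentive to withhold stock from customers. Under lost sales, three times the largest order-up-to level suffices for every horizon and all demand distributions with finite means. This condition can be checked from the sales distributions. The same holds under backlogging if the reorder points are positive; without that restriction no finite factor works. The factor three is best possible when holding and shortage costs may vary over time. For time-invariant costs, the best factor lies between two and three. The proof shows that Scarf's $K$-convex cost functions satisfy an exact convexity inequality at large scales. We use this to derive finite-sample confidence sets and cost bounds that need no prior bound on the demand or the optimal policy.

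*Key words*: inventory management; demand censoring; identification; $K$-convexity; confidence sets

## 1. Introduction

A firm that stocks $x$ units learns the demand distribution below $x$. Of the rest, it learns only the total probability. This is enough to find the best policy among those that never hold more than $x$ units. If ordering has no setup cost and that policy stays strictly below $x$, convexity shows that it is also the best policy overall.

With a setup cost, the cost of ordering up to $y$ can have several local minima, and the best one may lie beyond $x$. Ban (2020, Sec. 3.5) therefore assumes that past stock was at least the optimal level $S_t$. She points out that the decision-maker (DM) cannot know this in advance. Appealing to $K$-convexity, she suggests checking whether a pair satisfying the optimality conditions can be found on the observable range. We show in Example 1 that finding such a pair does not establish the assumption.

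This leads to two questions. (Q1) How much stock is needed before the distribution of sales rules out every competing policy, whatever the unobserved demand tails are? (Q2) Can the DM reach this conclusion from finitely many seasons, with no prior bound on the optimal levels?

We answer (Q1) in Sec. 3. Let $S^*=\max_t S_t$. Under lost sales and the cost assumptions of Sec. 2.2, stocking $3S^*$ always suffices, and no smaller multiple of $S^*$ always does. We answer (Q2) in Sec. 4 with a test and accompanying confidence sets. In Sec. 5, we bound the cost of the estimated policy and the peak stock of a DM who experiments sequentially.

### 1.1. Summary of main contributions

First, we prove a structural property of the classical model. If all later order-up-to levels are at most $R$, the lost-sales cost function $G_t$ satisfies
$$G_t(y-a)+G_t(y+a)\ge 2G_t(y)\qquad\text{for all } y\ge a\ge R.$$
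No setup cost appears in this inequality, and no shape restriction is placed on the demand distributions.

Second, we obtain a sharp rule for identification. The DM solves the problem with stock capped at $x$, which requires only the sales distributions. If no resulting order-up-to level exceeds $x/3$, the solution is optimal without the cap. The rule holds under lost sales, and under backlogging when the computed reorder points are positive. A four-period example with time-varying costs shows that three cannot be reduced.

Third, we give finite-sample versions of the rule. In particular, under lost sales with unique optimal levels, a DM who starts from a low stock level can learn those levels with high probability while never stocking more than $(3+\varepsilon)S^*$. No reliable procedure achieves a factor below three on all such instances.

### 1.2. Literature Review

Scarf (1960) introduced $K$-convexity to prove that $(S,s)$ policies are optimal; see Veinott (1966) for a treatment that covers lost sales. Our structural proof builds on Scarf's induction. The difficulty of local minima is well known. Sahin (1982) removes it in the stationary problem when the renewal function of demand is concave. Veinott and Wagner (1965) and Zheng and Federgruen (1991) bound the search for $S$ through the single-period cost function of a known demand distribution. We know of no earlier result that bounds the search by a universal multiple of the levels already found.

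Ban (2020) derives asymptotic confidence intervals for estimated $(S,s)$ levels, and Zhang et al. (2025) account for the propagation of estimation error through the dynamic program. Yuan et al. (2021) learn an $(S,s)$ policy online from censored data, over a bounded range of levels fixed in advance.

The view that censored data determine a set of compatible demand laws is not ours. Hssaine and Sinclair (2024) use it to characterize when the newsvendor decision can be learned, and Kumar and Mouchtaki (2026) give an exact worst-case analysis of the censored newsvendor. Han et al. (2026) and Qin et al. (2026) study multi-period base-stock policies under coverage conditions on past stock. The closest work on identification is Chen et al. (2026). They allow setup costs and informative censoring, and characterize when all compatible laws share an optimal policy, for integer demand and inventory bounded by a given capacity. Our censoring model is simpler, but demand and inventory are unbounded, and we determine how much stock always guarantees a common optimal policy.

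### 1.3. Preliminaries

We write $v^+=\max(v,0)$ and $y\vee s=\max(y,s)$. A function $f$ on an interval is *$K$-convex* if
$$f(z)-f(z-a)\le \frac{a}{a'}\big[f(z+a')-f(z)+K\big] \tag{1}$$
for all $a,a'>0$ such that the three points lie in the interval. For $R>0$, we call $f$ *convex at scale $R$* if (1) holds with $K=0$ whenever $a'\ge a\ge R$. Both properties are preserved by translation, averaging, and the addition of convex functions. Proofs are collected in the Appendices.

## 2. The Model

### 2.1. Dynamic Inventory Management Problem

There are $T$ periods. In period $t$ the DM raises the inventory to a level $y$, paying $K_t$ if she orders. Delivery is immediate. Demand $D_t$ then occurs, at cost $h_t(y-D_t)^++b_t(D_t-y)^+$. The next period starts with $(y-D_t)^+$ under *lost sales* and with $y-D_t$ under *backlogging*. There is no terminal cost.

Purchase costs $c_t$ and discount factors $\alpha_t\in(0,1]$ can be absorbed in the standard way. Put $c_{T+1}=0$ and replace $h_t$ by $h_t+c_t-\alpha_tc_{t+1}$. Replace $b_t$ by $b_t-c_t$ under lost sales, or by $b_t-c_t+\alpha_tc_{t+1}$ under backlogging. Then multiply all period-$t$ costs by $\alpha_1\cdots\alpha_{t-1}$. We work with these net costs and drop the policy-independent term $\sum_t b_t\mathbb E D_t$.

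Consider lost sales with stock capped at $x\in(0,\infty]$. Starting from $V^x_{T+1}=0$, the Bellman equations are
$$
\begin{aligned}
\psi_t^x(v)&=(b_t+h_t)v^++V^x_{t+1}(v^+), && v\le x,\\
G_t^x(y)&=-b_ty+\mathbb E\,\psi^x_t(y-D_t), && 0\le y\le x,\\
V_t^x(y)&=\min\Big\{G_t^x(y),\;K_t+\inf_{y\le z\le x}G_t^x(z)\Big\}, && 0\le y\le x.
\end{aligned}\tag{2}
$$
Let $S_t^x$ be the smallest minimizer of $G_t^x$, and let
$$s_t^x=\min\{y\ge0: G_t^x(y)\le G_t^x(S_t^x)+K_t\}.$$
The associated policy orders up to $S_t^x$ when the inventory is below $s_t^x$. Thus $s_t^x=0$ means that no order is placed.

We omit the superscript when $x=\infty$, and put $S^*=\max_tS_t$. The backlogging problem is defined in the same way without a cap, with $V_{t+1}(v)$ in place of $V_{t+1}(v^+)$ and with $y$ ranging over $\mathbb R$. Statements refer to lost sales unless backlogging is mentioned.

### 2.2. Problem Assumptions

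The following are in force throughout.

1. *Demand.* The $D_t$ are independent and nonnegative, with finite means.
2. *Costs.* We have $b_t,h_t>0$, $\;K_1\ge\dots\ge K_T\ge0$, and $b_{t+1}\le b_t+h_t$ for $t<T$.

The condition on setup costs is the usual one for the optimality of $(S,s)$ policies. The last inequality says that it does not pay to refuse a customer today in order to serve one tomorrow. Assumption 2 holds whenever the original costs are time-invariant with $b>c\ge0$, $h>0$ and $K\ge0$, with or without discounting.

**LEMMA 1.** *(a) For every cap $x$, $V_t^x(y)=G_t^x(y\vee s_t^x)$, and the policy $(S_t^x,s_t^x)_{t=1}^T$ is optimal under that cap.*

*(b) If $S^*\le x$, then $G_t^x=G_t$ on $[0,x]$ and $(S_t^x,s_t^x)=(S_t,s_t)$ for all $t$.*

*(c) With the same net costs, all reorder points are positive under backlogging if and only if they are all positive under lost sales. In that case the two problems have the same levels, and the same functions $G_t$ and $V_t$ on $[0,\infty)$.*

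### 2.3. Description of the Available Data

The DM has records of $n$ independent, identically distributed seasons in which at least $x>0$ units were stocked in every period. She therefore observes $Z_t^i=\min(D_t^i,x)$ for each period $t$ and season $i$. This is the fully censored scenario of Ban (2020) with a common stock level.

Two demand laws are *compatible at $x$* if they give $\min(D_t,x)$ the same distribution for every $t$. We say that $x$ *certifies* the optimal policy if every law compatible with the true one has the same levels $(S_t,s_t)_{t=1}^T$.

For $y\le x$ we have $(y-D_t)^+=(y-\min(D_t,x))^+$. Hence the capped problem (2) is the same for all compatible laws.

## 3. Identification of $(S_t,s_t)_{t=1}^T$ from sales

Lemma 1(b) identifies the policy when $S^*\le x$ is known. The next example shows that this inequality can be true, with room to spare, without the data being able to confirm it.

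**EXAMPLE 1.** Let $T=2$, $b_t=3$, $h_t=1$ and $K_t=(4+2\varepsilon)/7$, where $0<\varepsilon\le1/2$. In each period, demand is $1$ with probability $7/8$ and $M$ otherwise. The laws with $M=2-\varepsilon$ and $M=2$ are compatible at $x=2-\varepsilon$. The first has $S_1=S_2=1$, whereas the second has $S_1=2$ and $S_2=1$. All minimizers are unique and all reorder points are positive.

### 3.1. Convexity at large scales

The following theorem limits how far away a better minimum can first appear.

**THEOREM 1 (Convexity at scale $R$).** *Let $R>0$. If $S_k\le R$ for all $k>t$, then $G_t$ is convex at scale $R$ on $[0,\infty)$.*

To see the idea, follow three inventory levels through the same demands. Convexity can be lost only when the lowest of them triggers an order. At that moment the lowest system pays a setup cost. If the levels are far enough apart, this payment covers the error term in Scarf's inequality (1). If the lowest system has stocked out, the proof also uses the sales that it has lost.

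### 3.2. Three times the largest level suffices

**THEOREM 2 (Certification).** *Suppose that*
$$S_t^x\le x/3\qquad\text{for all }t. \tag{3}$$
*Then, for every demand law compatible at $x$, we have $G_t=G_t^x$ on $[0,x]$ and $(S_t,s_t)=(S_t^x,s_t^x)$ for all $t$. Condition (3) holds if and only if $x\ge3S^*$. If also $s_t^x>0$ for all $t$, the same levels are optimal under backlogging for every compatible law.*

The theorem has two uses. Before data are collected, it says that stocking $3S^*$ will be enough. Afterwards, (3) verifies this from the sales distributions alone. The factor does not depend on the horizon, the costs or the demand.

### 3.3. No smaller factor suffices

**THEOREM 3 (Sharpness).** *For every $\rho<3$ there are a four-period problem with a constant setup cost, a level $x$, and two bounded demand laws $P$ and $P'$ compatible at $x$, such that:*

1. *under $P$, every $G_t$ has a unique minimizer and $x>\rho S^*$;*
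2. *under $P'$, every minimizer of $G_1$ exceeds $x$;*
3. *under both laws all reorder points are positive, so these statements also hold under backlogging.*

**Remark.** The failure of certification persists for bounded continuous demands. The same example shows that the scale $R$ in Theorem 1 cannot be replaced by any fixed fraction of $R$. Both claims are proved in Appendix A.5.

The construction uses time-varying $b_t$ and $h_t$, as the model of Ban (2020) permits. For time-invariant costs, Example 1 and Theorem 2 place the best factor in $[2,3]$. We do not determine it.

Ban (2020) searches for reorder points only above the lower bound on demand, so their positivity is a natural condition in her setting. Under backlogging it cannot simply be dropped.

**PROPOSITION 1.** *Consider backlogging with $T=2$ and $b_t=h_t=K_t=1$. For every $x\ge2$ there are two bounded demand laws compatible at $x$, both with $(S_2,s_2)=(0,-1)$, such that the unique minimizer of $G_1$ is $1$ under the first and $x$ under the second.*

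## 4. Confidence sets for the optimal policy

Solve (2) with cap $x$, using the empirical distribution of $Z_t^1,\dots,Z_t^n$ in period $t$. Denote the results by $\hat\psi_t,\hat G_t,\hat V_t,\hat S_t,\hat s_t$, and put $\hat\Delta_t=\hat G_t-\hat G_t(\hat S_t)$. For $\delta\in(0,1)$, let
$$\eta=\sqrt{\frac{\log(2T/\delta)}{2n}},\qquad e_t=\eta\sum_{k=t}^T\big[\hat\psi_k(x)-\hat\psi_k(0)\big].$$
The margin $e_t$ is computed from the data. By Lemma EC.1(iii) in Appendix A, it always satisfies
$$e_t\le\eta\,x\sum_{k=t}^T\Big(b_k+\sum_{j=k}^Th_j\Big). \tag{4}$$
With $y$ ranging over $[0,x]$, define
$$
\begin{aligned}
\mathcal S_t&=\{y:\hat\Delta_t(y)\le2e_t\},\\
\underline s_t&=\min\{y:\hat\Delta_t(y)\le K_t+2e_t\},\\
\bar s_t&=\min\big(\{x\}\cup\{y:\hat\Delta_t(y)\le K_t-2e_t\}\big).
\end{aligned}
$$
We say that the data *pass* if $\mathcal S_t\subseteq[0,x/3]$ for every $t$.

**THEOREM 4 (Finite-sample confidence sets).** *For every demand law, every $x$ and every $n$, the following hold on an event of probability at least $1-\delta$.*

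1. *If the data pass, then $S_t\in\mathcal S_t$ and $s_t\in[\underline s_t,\bar s_t]$ for all $t$. If also $\underline s_t>0$ for all $t$, the same is true under backlogging.*
2. *If $x\ge S^*$, then $\mathcal S_t\subseteq\{y:G_t(y)-G_t(S_t)\le4e_t\}$ for all $t$.*

Part 1 does not assume that $x$ is large enough. Part 2 shows that the test has power. Suppose that $x>3S^*$ and every $G_t$ has a unique minimizer. Then $G_t-G_t(S_t)$ has a positive minimum on $[x/3,x]$. By (4), the data pass with probability at least $1-\delta$ for each sufficiently large $n$.

## 5. Implications on the Total Cost and the Peak Stock

The test also bounds the loss against the best uncapped policy.

**THEOREM 5 (Total cost).** *On the event of Theorem 4, if the data pass, the expected total cost of $(\hat S_t,\hat s_t)_{t=1}^T$ exceeds the optimum by at most $2e_1$, for every initial inventory in $[0,x]$. The same holds under backlogging if $\underline s_t>0$ for all $t$.*

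The sampling estimates behind Theorems 4 and 5 are standard, and we do not claim that their dependence on $T$ is optimal. Theorem 2 is what extends them to policies that the data cannot evaluate.

Now let the DM choose her stock levels. A *scheme* sets these levels from past sales, with each season starting empty. It may stop and report estimates $S_1',\dots,S_T'$. For $\zeta>0$, it is *$(\zeta,\delta)$-reliable* if, under every demand law, the probability that it stops with $\max_t|S_t'-S_t|>\zeta$ is at most $\delta$.

Fix $x_0>0$ and $\lambda>1$. In stage $j=0,1,\dots$, the *geometric scheme* stocks $x_j=\lambda^jx_0$ in every period. After the $n$th season of the stage, it computes the sets $\mathcal S_t$ from that stage's data, with $\delta$ replaced by $\delta/(2^{j+1}n(n+1))$. It then acts as follows.

- If the data pass and every $\mathcal S_t$ has diameter at most $\zeta$, it stops and reports the $\hat S_t$.
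- Otherwise, if some $\mathcal S_t$ is disjoint from $[0,x_j/(3\lambda)]$, it moves to stage $j+1$.
- Otherwise, it observes another season.

**THEOREM 6 (Peak stock under lost sales).**

1. *The geometric scheme is $(\zeta,\delta)$-reliable. If every $G_t$ has a unique minimizer, then with probability at least $1-\delta$ it stops without ever stocking more than $\max\{x_0,3\lambda^2S^*\}$.*
2. *For every $\rho<3$ there are (time-varying) costs and a demand law, with unique minimizers, for which the following holds. Every $(\zeta,\delta)$-reliable scheme with $\zeta\le1/2$ has probability at most $2\delta$ of stopping without having stocked more than $\rho S^*$.*

## 6. Conclusion

Without setup costs, any stock level above $S^*$ lets lost-sales data certify the optimal policy. With setup costs, the worst-case requirement under our assumptions is exactly $3S^*$. Since the requirement can be tested, inference from sales need not rest on an assumed bound on the unknown policy.

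The best factor for time-invariant costs remains open. It would also be useful to know whether convexity at large scales survives Markov-modulated demand or positive lead times.

---

# Electronic Companion

## Appendix A: Proofs of results in Sections 2 and 3

### A.1. Lemma EC.1

Fix a cap $x\in(0,\infty]$ and omit it from the notation. Define
$$W_t(v)=b_tv^++V_t(v^+),$$
with $b_{T+1}=K_{T+1}=0$, so that $W_{T+1}=0$. Then
$$\psi_t(v)=W_{t+1}(v)+(b_t+h_t-b_{t+1})v^+, \tag{EC.1}$$
and the last coefficient is nonnegative by Assumption 2. The next lemma is Scarf's argument in the form that we need.

**LEMMA EC.1.** *For every $t$:*

*(i) $\psi_t$ and $W_t$ are continuous, nondecreasing and $K_t$-convex on $(-\infty,x]$.*

*(ii) $G_t$ is continuous and attains its minimum. The function $V_t$ is $K_t$-convex, equals $G_t(\cdot\vee s_t)$, and satisfies $V_t(y')-V_t(y)\ge-K_t$ for $y\le y'$.*

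*(iii) $\psi_t$ is Lipschitz with constant $L_t=b_t+\sum_{j\ge t}h_j$.*

*Proof.* We first record an extension property. If $f$ is $K$-convex on $[s,x]$ and $f(y')-f(y)\ge-K$ for $y\le y'$, then $f(\cdot\vee s)$ is $K$-convex on $(-\infty,x]$. Indeed, the bracket in (1) is nonnegative, and the left side vanishes if $z\le s$. If $z-a<s<z$, apply (1) to the points $s,z,z+a'$ and use $z-s\le a$.

Suppose that $W_{t+1}$ has the properties in (i) and that $V_{t+1}$ is bounded below. By (EC.1) and $K_{t+1}\le K_t$, the function $\psi_t$ has the properties in (i). Hence $G_t$ is continuous and $K_t$-convex. It attains its minimum, since for $x=\infty$ the condition $h_t>0$ gives $G_t(y)\to\infty$.

For $s_t\le y\le S_t$, $K_t$-convexity at the points $s_t,y,S_t$ gives $G_t(y)\le G_t(S_t)+K_t$. For $S_t<y<y'$, $K_t$-convexity at $S_t,y,y'$ gives $G_t(y)\le G_t(y')+K_t$. Thus $G_t(y)\le G_t(y')+K_t$ whenever $s_t\le y\le y'$, and $V_t=G_t$ on $[s_t,x]$. For $0\le y<s_t$ we have $V_t(y)=K_t+G_t(S_t)=G_t(s_t)$. The extension property now gives (ii), and $V_t$ is bounded below.

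For $y\ge0$,
$$W_t(y)=\min\Big\{\mathbb E\psi_t(y-D_t),\ b_ty+K_t+\inf_{y\le z\le x}G_t(z)\Big\}$$
is a minimum of nondecreasing functions. It is continuous and $K_t$-convex on $[0,x]$ by (ii). The extension property with $s=0$ completes (i).

For (iii), suppose that the difference quotients of $V_{t+1}$ are at most $\sum_{j>t}h_j$. Those of $\psi_t$ then lie in $[0,L_t]$. Hence those of $G_t$, and of $V_t=G_t(\cdot\vee s_t)$, are at most $\sum_{j\ge t}h_j$. $\square$

### A.2. Proof of Lemma 1

Part (a) follows from Lemma EC.1(ii) and its proof.

For (b), suppose that $V_{t+1}^x=V_{t+1}$ on $[0,x]$. Then $G_t^x=G_t$ there. Since $S_t\le x$, the levels coincide, and (a) gives $V_t^x=V_t$ on $[0,x]$. Backward induction finishes the proof.

For (c), mark backlogging by a superscript $B$, and assume that all reorder points are positive in one of the two problems. Suppose that $V^B_{t+1}(v)=V_{t+1}(v^+)$ for all $v$. Then $G_t^B=G_t$ on $[0,\infty)$, and $G_t^B(y)=G_t(0)+b_t|y|$ for $y<0$. So $S_t^B=S_t$.

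In either problem, the reorder point is positive exactly when $G_t(0)>G_t(S_t)+K_t$. This inequality therefore holds. It gives $s_t^B=s_t$ and $V_t^B(v)=K_t+G_t(S_t)=V_t(0)$ for $v<0$. Also $V_t^B=V_t$ on $[0,\infty)$, which completes the induction. $\square$

### A.3. Proof of Theorem 1

Here $x=\infty$. We show by backward induction that $W_k$ is convex at scale $R$ on $\mathbb R$ for $k=T+1,\dots,t+1$. The theorem then follows from (EC.1) and (2). The claim is trivial for $k=T+1$.

Suppose that it holds for $k+1$, where $k>t$. By (EC.1), the function $\Psi(y)=\mathbb E\psi_k(y-D_k)$ is convex at scale $R$ on $\mathbb R$. Drop the subscript $k$. We have $\Psi(y)=by+G(y)$ for $y\ge0$ and $\Psi(y)=\Psi(0)$ for $y\le0$. If $s=0$, then $W=\Psi$ on $\mathbb R$ and we are done.

Let $s>0$, and put $H(v)=V(v^+)-G(S)$. Then $H=K$ on $(-\infty,s]$ and $H(S)=0$. Fix $z\in\mathbb R$ and $a'\ge a\ge R\ge S$. We must prove that
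$$W(z)-W(z-a)\le\frac a{a'}\big[W(z+a')-W(z)\big]. \tag{EC.2}$$

*Case I: $z-a\ge s$.* Here $W=\Psi$ at all three points, so (EC.2) holds.

*Case II: $z-a<s$ and $z>S$.* Here $H(z-a)=K$ and $0<z-S\le a$. Apply $K$-convexity at the points $S,z,z+a'$. The bracket in (1) is nonnegative by Lemma EC.1(ii), and $a\le a'$, so
$$H(z)\le\frac{z-S}{a'}\big[H(z+a')-H(z)+K\big]\le\frac a{a'}\big[H(z+a')-H(z)\big]+K.$$
Subtracting $K=H(z-a)$ gives (EC.2) for $H$. Adding the convex function $bv^++G(S)$ gives it for $W$.

*Case III: $z\le S$.* Here $z-a\le0$, so $W(z-a)=W(0)$. If $z\le0$, the left side of (EC.2) vanishes and the right side is nonnegative. If $z>0$, the monotonicity of $W$ gives
$$W(z)-W(0)\le W(S)-W(0)=bS-K\le ba-K.$$
On the other hand, Lemma EC.1(ii) gives
$$\frac a{a'}\big[W(z+a')-W(z)\big]\ge\frac a{a'}(ba'-K)\ge ba-K.\qquad\square$$

### A.4. Proof of Theorem 2

Fix a compatible law and put $R=x/3$. Suppose that the conclusion holds for all periods after $t$. By Lemma 1(a), $V_{t+1}=V_{t+1}^x$ on $[0,x]$, and so $G_t=G_t^x$ there. By Theorem 1, $G_t$ is convex at scale $R$.

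Let $S=S_t^x\le R$ and $y>x$. Then $S+R\le x$ and $y-(S+R)\ge R$. Convexity at scale $R$, applied at $S,S+R,y$, gives
$$G_t(y)-G_t(S)\ge\frac{y-S}{R}\big[G_t(S+R)-G_t(S)\big]\ge0.$$
Thus $S$ is the smallest global minimizer of $G_t$, and the reorder points agree as well. This completes the backward induction.

In particular, (3) implies $S^*\le x/3$. The converse follows from Lemma 1(b), and the statement on backlogging from Lemma 1(c). $\square$

### A.5. Proof of Theorem 3

Let $0<\varepsilon\le1/20$, and put
$$K=1-\varepsilon,\qquad\gamma=\varepsilon^3/2,\qquad q=4\varepsilon^2,\qquad x=3-5\varepsilon.$$
Take $K_t=K$ and the following costs, which satisfy Assumption 2.

| $t$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $b_t$ | $1$ | $1$ | $1/\varepsilon$ | $1$ |
| $h_t$ | $\gamma$ | $1/\varepsilon-1$ | $K+\gamma$ | $1$ |

Let $D_2=D_3=D_4=1$. Let $D_1$ take the values $0,\ \varepsilon,\ 2-2\varepsilon,\ M$ with probabilities $\varepsilon/2,\ \varepsilon/2,\ K-q,\ q$. The law $P$ has $M=x$, and $P'$ has $M=3$. They are compatible at $x$.

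**Step 1. Periods 2–4.** Write $H_t=V_t-\min G_t$. We claim that, for $t=2,3,4$, the unique minimizer of $G_t$ is $1$ and
$$H_t(y)=\min\{K,b_t(1-y)\},\qquad0\le y\le1. \tag{EC.3}$$
For $t=4$ this holds because $G_4(y)-G_4(1)=|y-1|$. Let $t\in\{2,3\}$ and assume the claim for $t+1$. Then $H_{t+1}(v)\ge K(1-v)$ for all $v\ge0$. We have $G_t(y)-G_t(1)=b_t(1-y)$ on $[0,1]$, and for $v>0$,
$$G_t(1+v)-G_t(1)=h_tv+H_{t+1}(v)-K\ge(h_t-K)v>0.$$
This proves the claim, with $s_t=1-K/b_t>0$. It also shows that $H_t(1+v)=h_tv+H_{t+1}(v)-K$ for $t=2,3$. In particular,
$$H_3(1+v)=\min\{Kv,\varepsilon(1-v)\}+\gamma v,\qquad0\le v\le1. \tag{EC.4}$$
Note also that $H_3=K$ on $[0,1-\varepsilon]$.

Let $w=W_2-W_2(0)$, which is nonnegative and nondecreasing. The formulas above give
$$w(v)=\min\{v^+,\varepsilon\}\quad(v\le1),\qquad w(1+v)=\varepsilon+v/\varepsilon+H_3(v)-K\quad(v\ge0). \tag{EC.5}$$
By (EC.1),
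$$G_1(y)-G_1(0)=-y+\gamma\,\mathbb E(y-D_1)^++\mathbb E\,w(y-D_1).$$

**Step 2. The interval $[0,1+\varepsilon]$.** Only the atoms $0$ and $\varepsilon$ contribute here. The slope of $G_1$ is at most $-1+\gamma+\varepsilon$ on $(0,1)$ and at most $-1+\gamma+1/2$ on $(1,1+\varepsilon)$. So $G_1$ is strictly decreasing. Moreover,
$$G_1(0)-G_1(1+\varepsilon)\ge1+\varepsilon-\gamma-\tfrac\varepsilon2(1+2\varepsilon)>K,$$
so $s_1>0$ under both laws.

**Step 3. The interval $(1+\varepsilon,3-4\varepsilon]$.** For $y\ge1+\varepsilon$, put
$$f(y)=G_1(y)-G_1(1+\varepsilon),\qquad A(y)=\tfrac12\big[H_3(y-1)+H_3(y-1-\varepsilon)\big].$$
By (EC.5), the linear terms from the atoms $0$ and $\varepsilon$ cancel the term $-y$. Hence
$$f(y)=\varepsilon\big(A(y)-K\big)+(K-q)\,w(y-2+2\varepsilon)+q\,w(y-M)+\varphi(y), \tag{EC.6}$$
where $\varphi(y)=\gamma\,\mathbb E[(y-D_1)^+-(1+\varepsilon-D_1)^+]$. For $y>1+\varepsilon$ we have $0<\varphi(y)\le\gamma(y-1-\varepsilon)$.

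If $1+\varepsilon<y\le2-\varepsilon$, then $A(y)=K$ and so $f(y)>0$. If $y\ge2-\varepsilon$, then $w(y-2+2\varepsilon)\ge\varepsilon$, and therefore
$$f(y)>\varepsilon\big(A(y)-q\big)+q\,w(y-M). \tag{EC.7}$$
We check that $A\ge q$ on $[2-\varepsilon,3-4\varepsilon]$.

- For $y\le2+\varepsilon/2$, (EC.3) gives $H_3(y-1-\varepsilon)\ge1/2$. So $A\ge1/4\ge q$.
- For $2+\varepsilon/2\le y\le2+2\varepsilon$, (EC.4) gives $H_3(y-1)\ge K\varepsilon/2$. So $A\ge K\varepsilon/4\ge q$, because $K\ge16\varepsilon$.
- For $2+2\varepsilon\le y\le3-4\varepsilon$, (EC.4) shows that both values of $H_3$ are at least $\min\{K\varepsilon,4\varepsilon^2\}=q$.

Thus $f>0$ on $(1+\varepsilon,3-4\varepsilon]$ under both laws.

**Step 4. The law $P$.** For $y\ge3-4\varepsilon=M+\varepsilon$ we have $w(y-M)\ge\varepsilon$. Then (EC.7) gives $f(y)>\varepsilon A(y)\ge0$. So $1+\varepsilon$ is the unique minimizer of $G_1$, and $S^*=1+\varepsilon$. The ratio $x/S^*$ tends to $3$ as $\varepsilon\to0$.

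**Step 5. The law $P'$.** At $y=3-2\varepsilon$ we have $w(y-2+2\varepsilon)=\varepsilon$ and $w(y-M)=0$. By (EC.4), $A(y)\le\frac52\varepsilon^2+\gamma$. Therefore (EC.6) gives
$$f(3-2\varepsilon)\le-\tfrac32\varepsilon^3+(2+\varepsilon)\gamma<0.$$
By Steps 2 and 3, every minimizer of $G_1$ exceeds $3-4\varepsilon>x$. $\square$

*Proof of the Remark.* Under $P'$, the function $f$ is zero at $1+\varepsilon$, negative at $3-2\varepsilon$, and positive at their midpoint. So $G_1$ is not convex at scale $1-3\varepsilon/2$, although $S_2=S_3=S_4=1$.

Next, add to each $D_t$ an independent variable $U_t$ uniform on $[0,\theta]$. The two laws remain compatible, because $\min(D_t+U_t,x)=\min(\min(D_t,x)+U_t,x)$. By Lemma EC.1(iii) and induction in (2), each $G_t$ changes uniformly by at most $\theta\sum_{k\ge t}L_k$. Since $G_t(y)\to\infty$, the new minimizers lie arbitrarily close to the old sets of minimizers when $\theta$ is small. Hence $x>\rho S^*$ under $P$, $S_1>x$ under $P'$, and the positivity of the reorder points all persist. $\square$

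### A.6. Verification of Example 1

Write $K=K_t$. The slope of $G_2$ is $-3$ on $(0,1)$ and at least $1/2$ afterwards. So $S_2=1$ and $s_2=1-K/3>\varepsilon$. Consequently $\psi_1(v)-\psi_1(0)=4v-3(v-s_2)^+$ on $[0,1]$, and $\psi_1$ has slope at least $4$ beyond $1$.

Thus $G_1$ has slope $-3$ on $(0,1)$ and slope at least $1/2$ beyond $2$. On $[1,2]$,
$$G_1(y)-G_1(1)=\tfrac12(y-1)-\tfrac{21}8(y-1-s_2)^++\tfrac12(y-M)^+.$$
This function strictly increases up to $1+s_2$ and then strictly decreases. Its value at $2$ is $-\varepsilon/4+(2-M)/2$, which equals $\varepsilon/4$ for $M=2-\varepsilon$ and $-\varepsilon/4$ for $M=2$. Finally, $G_1(0)-G_1(1)=3>K$, so $s_1>0$. $\square$

### A.7. Proof of Proposition 1

All functions here refer to backlogging. Let $D_2=0$. Then $G_2(y)=|y|$, so $(S_2,s_2)=(0,-1)$ and $\psi_1(v)=3v^++\min\{1,(-v)^+\}$.

Let $D_1$ equal $M\ge2$ with probability $q=2x/(3x+1)$, and $1$ otherwise. Then $G_1$ is strictly decreasing on $(-\infty,1]$, concave on $[1,M]$, and strictly increasing afterwards. Since $2-3q=q/x$,
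$$G_1(M)-G_1(1)=(2-3q)(M-1)-q=\frac qx\,(M-1-x).$$
This is positive for $M=x+2$ and negative for $M=x$. These two laws are compatible at $x$. $\square$

## Appendix B: Proofs of results in Section 4

### B.1. Proof of Theorem 4

Let $F_t$ be the distribution function of $Z_t=\min(D_t,x)$, and let $\hat F_t$ be its empirical version. The inequality of Massart (1990) states that
$$\mathbb P\Big(\sup_z|\hat F_t(z)-F_t(z)|>\eta\Big)\le2e^{-2n\eta^2}.$$
So with probability at least $1-\delta$, this supremum is at most $\eta$ for every $t$. We work on that event, and write $\|\cdot\|$ for the supremum norm on $[0,x]$.

Lemma EC.1 applies to the empirical problem. For $y\in[0,x]$, the function $z\mapsto\hat\psi_t(y-z)$ is therefore continuous and monotone on $[0,x]$, with variation at most $\hat\psi_t(x)-\hat\psi_t(0)$. Put $e_{T+1}=0$. Integration by parts gives
$$\Big|\int\hat\psi_t(y-z)\,d(\hat F_t-F_t)(z)\Big|\le e_t-e_{t+1}. \tag{EC.8}$$
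This bound holds for each sample in the event, so the dependence of $\hat\psi_t$ on the data is harmless. From (2),
$$\|\hat V_t-V_t^x\|\le\|\hat G_t-G_t^x\|\le e_t-e_{t+1}+\|\hat V_{t+1}-V_{t+1}^x\|.$$
By induction, the first two norms are at most $e_t$.

With $\Delta_t^x=G_t^x-G_t^x(S_t^x)$, it follows that $\|\hat\Delta_t-\Delta_t^x\|\le2e_t$. Hence
$$S_t^x\in\mathcal S_t\subseteq\{y:\Delta_t^x(y)\le4e_t\},\qquad\underline s_t\le s_t^x\le\bar s_t. \tag{EC.9}$$
If the data pass, (EC.9) implies (3), and part 1 follows from Theorem 2. Part 2 follows from (EC.9) and Lemma 1(b). $\square$

## Appendix C: Proofs of results in Section 5

### C.1. Proof of Theorem 5

Let $J_t(I)$ be the true cost-to-go of the estimated policy from $I\in[0,x]$, normalized as in (2), with $J_{T+1}=0$. Let $y\le x$ be the level that this policy chooses. Then
$$
\begin{aligned}
J_t(I)&=K_t\mathbb I(I<\hat s_t)-b_ty+\int\big[(b_t+h_t)(y-z)^++J_{t+1}((y-z)^+)\big]\,dF_t(z),\\
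\hat V_t(I)&=K_t\mathbb I(I<\hat s_t)-b_ty+\int\hat\psi_t(y-z)\,d\hat F_t(z).
\end{aligned}
$$
By (EC.8), $\|J_t-\hat V_t\|\le e_t-e_{t+1}+\|J_{t+1}-\hat V_{t+1}\|$. So $\|J_1-\hat V_1\|\le e_1$, and hence $\|J_1-V_1^x\|\le2e_1$. If the data pass, Theorem 2 and Lemma 1(a) give $V_1^x=V_1$ on $[0,x]$, which proves the bound.

If all $\underline s_t>0$, then all $\hat s_t>0$. The estimated policy then orders whenever the inventory is nonpositive, so its net cost is the same under backlogging and lost sales. The optimal costs also agree, by (EC.9), Theorem 2 and Lemma 1(c). $\square$

### C.2. Proof of Theorem 6

**Part 1.** Generate in advance an independent infinite sequence of seasons for each stage. The error probabilities $\delta/(2^{j+1}n(n+1))$ sum to $\delta$. So with probability at least $1-\delta$, (EC.9) holds for all $j$ and $n$. We work on that event.

If the scheme stops, Theorem 2 gives $S_t\in\mathcal S_t$. Since $\hat S_t\in\mathcal S_t$, the error is at most $\zeta$. This proves reliability.

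If the scheme leaves stage $j$, then $S_t^{x_j}>x_j/(3\lambda)$ for some $t$. By Lemma 1(b), this forces $S^*>x_j/(3\lambda)$, that is, $x_{j+1}<3\lambda^2S^*$. This bounds both the peak stock and the number of stages.

It remains to show that each stage ends when the minimizers are unique. Within a stage, $e_t\to0$ by (4). There are two cases.

- Suppose that $S_t^{x_j}>x_j/(3\lambda)$ for some $t$. As $S_t^{x_j}$ is the smallest minimizer, $\Delta_t^{x_j}$ has a positive minimum on $[0,x_j/(3\lambda)]$. By (EC.9), $\mathcal S_t$ is eventually disjoint from this interval.
- Otherwise Theorem 2 applies. Each $G_t^{x_j}$ then has the unique minimizer $S_t<x_j/3$. By (EC.9), the sets $\mathcal S_t$ shrink to these points, so the stopping condition eventually holds.

**Part 2.** Take $P$, $P'$ and $x$ from Appendix A.5, with $x>\rho S^*$ under $P$. Let $E$ be the event that the scheme stops without having stocked more than $x$. Until the stock exceeds $x$, the observed history has the same law under $P$ and $P'$. So the two laws assign the same probability to $E$ intersected with any event concerning the report.

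The values of $S_1$ under the two laws differ by more than $1$. Every report is therefore wrong by more than $\zeta$ under at least one of them. Reliability gives
$$P(E)\le P(E,\ \text{report wrong for }P)+P'(E,\ \text{report wrong for }P')\le2\delta.\qquad\square$$
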